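# A hybrid derivative-free method that matches perturbed full GMRES with a constant number of vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free inexact Newton methods are usually analyzed with full GMRES, whose $k$ steps store $k$ vectors of length $n$, and implemented with restarts, which void the analysis. We show that the guarantee of full GMRES can be kept without its vectors, in finite precision and for every nonsingular Jacobian with known bounds on its norm and on that of its inverse.

A randomized hybrid of residual steps and poll directions uses $O(k^6)$ function evaluations and stores $O(n)+(k/\varepsilon)^{O(1)}$ words of logarithmic length. With probability at least $1-\varepsilon$, its relative residual is at most $\delta$ plus $1+\varepsilon$ times that of $k$ GMRES steps on a complex $\delta$-perturbation of the Jacobian. Only evaluations and storage are counted: one computation on small arrays is an exhaustive search.

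The proof provides a random perturbation, stored and applied at cost $O(n)$, that gives any matrix of norm at most one polynomially conditioned eigenvectors and inverse-polynomial eigenvalue gaps with high probability. The resulting nonlinear solver converges R-linearly when the Jacobian is Lipschitz, bounded and uniformly invertible, and $k$ steps of perturbed GMRES reduce the residual uniformly.

**Keywords:** Nonlinear equations; derivative-free methods; inexact Newton; GMRES; limited storage; pseudospectral shattering.

## 1 Introduction

We consider a large system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

where $F$ is smooth but only its values can be computed. An inexact Newton method looks for a direction $d$ with

$$\|J(x)d+F(x)\|\le\eta\|F(x)\|,\qquad \eta<1, \tag{2}$$

where $J$ is the Jacobian and all norms are Euclidean. Its products with unit vectors are replaced by

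$$J(x)v\approx\frac{F(x+\sigma v)-F(x)}{\sigma}. \tag{3}$$

For a system $Ax=b$, the relative residual after $k$ steps of GMRES [18] is

$$\rho_k(A,b)=\min\{\|p(A)b\|/\|b\| : \deg p\le k,\ p(0)=1\}.$$

With the products (3), GMRES behaves as the exact method applied to a nearby matrix [12]. For $\|A\|\le1$, the natural benchmark is therefore

$$\rho_k^\delta(A,b)=\sup\{\rho_k(A+E,b): E\in\mathbb C^{n\times n},\ \|E\|\le\delta\},$$

which tends to $\rho_k(A,b)$ as $\delta\to0$.

Begiato, Custódio and Gomes-Ruggiero [3] combined spectral residual steps, finite-difference GMRES and direct search. The convergence theorem for their two-phase method needs full GMRES. To limit storage their codes use GMRES(30), and they point out that the theory then no longer applies. Exhausting the inner iterations is the most frequent failure of their two-phase codes, ending between 29% and 55% of the runs in their two main test sets.

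No fixed restart length avoids this difficulty. If $A$ is a cyclic shift of order $k$, padded with an identity block, then $\rho_k^\delta(A,e_1)\le(1+\delta)^k-1$, while GMRES($m$) makes no progress for any $m<k$.

We prove that a constant number of vectors nevertheless suffices. Let $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Theorem 2 reaches the relative residual

$$(1+\varepsilon)\rho_k^\delta(A,b)+\delta$$

with probability at least $1-\varepsilon$. It uses $O(k^6)$ inexact products with $A$, none with $A^\top$, and $O(n)+(k/\varepsilon)^{O(1)}$ words of $O(\log(n\kappa/(\delta\varepsilon)))$ bits. Nothing further is assumed about the eigenvalues or eigenvectors of $A$. Arithmetic on small arrays is not counted.

The method has three ingredients:

1. a random perturbation with linear storage, which makes the eigenvalues separated and well conditioned;
2. a short recurrence of residual steps, whose spectral parameters are learned so that it is stable at all but $k^2$ eigenvalues;
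3. corrections along $k^2$ random poll directions, which control the remaining eigenvalues without storing their eigenvectors.

Section 2 reviews earlier work and fixes the model. The perturbation is constructed in Section 3 and the linear solver in Section 4. Section 5 returns to problem (1), and Section 6 discusses the limitations.

## 2 Matrix-free methods with limited storage

Faber and Manteuffel [11] showed that optimal short recurrences of conjugate gradient type exist only for special matrices. In exact arithmetic one can evade this by recomputing the vectors $A^jb$ whenever they are needed. This basis can have a condition number exponential in $k$, so the vectors saved are paid for in digits.

Nachtigal, Reichel and Trefethen [15] apply a GMRES polynomial through residual steps, and Bai, Hu and Reichel [1] use Newton bases. Sketched GMRES, due to Nakatsukasa and Tropp [16], solves a compressed least squares problem. We use all three ideas. The stability bounds of Burke, Carson and Ma [4] for sketched GMRES depend on the conditioning of the basis, which short recurrences do not guarantee. A benchmark such as $\rho_k^\delta$ is needed because, without the transpose, even orthogonal systems can require $\Omega(n)$ products [9].

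Banks, Garza-Vargas, Kulkarni and Srivastava [2] proved that a dense Gaussian perturbation gives polynomial bounds on the eigenvector condition number and the inverse eigenvalue gap. Shah, Srivastava and Zeng [19] obtain polynomial bounds with $O(n^{1+\alpha})$ random entries and quasi-polynomial bounds with $O(n\log^6n)$, and apply them to full GMRES. Linear storage was achieved in [6] for the ordinary condition number. The deterministic perturbation of [7] is computed from the matrix itself. Theorem 1 gives polynomial eigenvector and gap bounds with linear storage.

**Model.** A *product of accuracy $u$* returns $Av$ with an error of norm at most $u\|v\|$. The error may depend on every random choice made so far. A complex product costs two real ones. Vectors of length $O(n)$ are handled in floating-point arithmetic with unit roundoff $u$. Arrays of size $(k/\varepsilon)^{O(1)}$ are called *short*. Computations involving only short arrays are done in rational arithmetic or to sufficient accuracy, within short workspace, and then rounded.

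We use three known results.

**Proposition 2.1** ([5]) *There are absolute constants $d\ge4$ and $\alpha$, a negative power of two, with the following property. For every power of two $\ell\ge1/\alpha$, some bipartite graph has $\ell$ left vertices of degree $d$ and $\ell/4$ right vertices, and every left set $I$ with $|I|\le2\alpha\ell$ has at least $\frac78d|I|$ neighbors.*

**Proposition 2.2** ([17]) *Let $S$ have one random sign in each column, in an independent uniformly random row. For a suitable number $O(r^2/(\varepsilon^2p))$ of rows and any fixed subspace of $\mathbb C^n$ of dimension $r$, with probability at least $1-p$,*

$$(1-\varepsilon/3)\|x\|\le\|Sx\|\le(1+\varepsilon/3)\|x\|\quad\text{on that subspace.}$$

We call $S$ a *sketch* and say that it *embeds* the subspace. It occupies $O(n)$ words and satisfies $\|S\|\le\sqrt n$. The complex statement follows from the real one by separating real and imaginary parts.

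**Proposition 2.3** (Lyons [14]) *Let $\Omega$ be finite. To a $t$-dimensional subspace of $\mathbb C^\Omega$ with orthonormal basis matrix $Q$, associate the random $t$-subset $I\subseteq\Omega$ with probabilities $|\det Q_I|^2$. The random subsets associated with nested subspaces can be coupled so that they are nested.*

## 3 A random perturbation with linear storage

The perturbation is a random combination of $O(n)$ fixed matrices of rank one. Their construction adapts Spielman's codes [20] to complex vectors.

**Lemma 3.1** *For $n\ge2$ there are $m=O(n)$ pairs $p_i,q_i\in\mathbb R^n$ and a number $\nu\ge n^{-O(1)}$ such that $\sum_i\|p_i\|\|q_i\|\le1$ and*

$$\max_i|y^*p_i|\,|q_i^\top x|\ge\nu\|x\|\|y\|\qquad(x,y\in\mathbb C^n). \tag{4}$$

*Any matrix $\sum_ig_ip_iq_i^\top$ can be stored in $O(n)$ words and applied in $O(n)$ operations.*

**Proof** Split the right vertices of the graph in Proposition 2.1 into vertices of degree at most $4d$. This preserves expansion and leaves at most $\ell/2$ of them. Let $R_\ell$ be the adjacency matrix, padded to size $(\ell/2)\times\ell$, and put $C=8d$.

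We first prove a doubling property: if $v$ has $s\le\alpha\ell$ entries of modulus at least $t$, then $v$ or $R_\ell v$ has $2s$ entries of modulus at least $t/C$.

Let $I$ index those $s$ entries, and let $I'\supseteq I$ index all entries of modulus at least $t/C$. Suppose that $|I'|<2s$. By expansion, at most $d|I'|/4<ds/2$ edges from $I'$ share their right endpoint with another edge from $I'$. So at least $ds/2\ge2s$ right vertices receive exactly one edge from $I'$, and that edge comes from $I$. There $R_\ell v$ has modulus at least $t-4dt/C=t/2$, which proves the property.

Define $U_\ell:\mathbb C^\ell\to\mathbb C^{4\ell}$ by $U_{1/\alpha}v=(v,0,0,0)$ and

$$U_\ell v=(v,\ w,\ R_{2\ell}w),\qquad w=U_{\ell/2}R_\ell v.$$

We claim that if $v$ has $s=2^{-j}\alpha\ell\ge1$ entries of modulus at least $t$, then $U_\ell v$ has $\alpha\ell$ entries of modulus at least $tC^{-j}$.

This is clear for $j=0$. For $j\ge1$, apply the doubling property and use induction on $j$. If the $2s$ entries belong to $v$, use the claim for $j-1$. If they belong to $R_\ell v$ and $j=1$, they already appear in $U_\ell v$. Otherwise the claim for $j-2$ gives $\alpha\ell/2$ entries of $w$ of modulus at least $tC^{1-j}$, and doubling applied to $w$ completes the induction.

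Take the least admissible $\ell\ge n$ and pad vectors with zeros. The case $s=1$ shows that $U_\ell x$ always has $\alpha\ell$ entries of modulus at least $n^{-O(1)}\|x\|$. The recursion also shows that $\|U_\ell\|\le n^{O(1)}$, and that $U_\ell$ and its transpose cost $O(n)$ to store and apply.

Choose $m$ independent random pairs of rows of $U_\ell$. The probability that some two sets of $\alpha\ell$ rows are joined by no pair is at most $2^{8\ell}(1-\alpha^2/16)^m$, which is below one for some $m=O(n)$. Fix a successful choice. These pairs, restricted to the first $n$ columns and scaled by $n^{-O(1)}$, have all the required properties. ∎

We fix these pairs once for each $n$, and set

$$W=\sum_{i=1}^m g_ip_iq_i^\top,$$

with $g_i$ independent and uniform in the complex unit disc. Then $\|W\|\le1$.

### 3.1 Spectral Analysis

The gap estimate below borrows the rank-one resampling argument used for Hermitian matrices by Combes, Germinet and Klein [8].

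**Theorem 1** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $A\in\mathbb C^{n\times n}$, $\|A\|\le1$ and $\beta,\varepsilon\in(0,1]$. With probability at least $1-\varepsilon$, we have $A+\beta W=V\operatorname{diag}(\mu_1,\dots,\mu_n)V^{-1}$, where $V$ has unit columns and*

$$\|V\|\|V^{-1}\|\le\Big(\frac n{\beta\varepsilon}\Big)^C,\qquad\min_{i\ne j}|\mu_i-\mu_j|\ge\Big(\frac n{\beta\varepsilon}\Big)^{-C}.$$

**Proof** Put $M=A+\beta W$ and $\chi(z,g)=\det(zI-M)$. This polynomial has degree at most one in each $g_i$.

*The spectrum is almost surely simple.* Otherwise the discriminant vanishes identically, and by Gauss's lemma $\chi$ has a repeated factor of positive degree in $z$. Such a factor cannot involve any $g_i$. Hence some $\mu$ makes $\mu I-M$ singular for every $g$. Choose $g$ for which its rank is largest, and take right and left null vectors $x,y$. For an index $i$ given by (4), changing $g_i$ increases the rank, a contradiction.

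*An area estimate.* Fix all variables except $g_i$, and write $\chi=\chi_0(z)+g_i\chi_1(z)$. Apart from the finitely many common zeros of $\chi_0$ and $\chi_1$, each $z$ is an eigenvalue for at most one value of $g_i$. Simple eigenvalues are locally holomorphic in $g_i$. By change of variables, every measurable $\mathcal T\subseteq\mathbb C$ that does not depend on $g_i$ satisfies

$$\mathbb E_{g_i}\sum_{\mu\in\mathcal T}\Big|\frac{\partial\mu}{\partial g_i}\Big|^2\le\frac{\operatorname{area}(\mathcal T)}\pi, \tag{5}$$

where the sum is over eigenvalues of $M$.

Let $x,y$ be eigenvectors of $\mu$ with $y^*x=1$, and put $c(\mu)=\|x\|\|y\|\ge1$. Since $\partial\mu/\partial g_i=\beta(y^*p_i)(q_i^\top x)$, inequality (4) gives

$$\sum_i|\partial\mu/\partial g_i|^2\ge\beta^2\nu^2c(\mu)^2. \tag{6}$$

*Eigenvectors.* Taking the disc of radius 2 in (5), we obtain

$$\mathbb E\sum_\mu c(\mu)^2\le R:=4m/(\beta\nu)^2.$$

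The sum equals $\|V^{-1}\|_F^2$. Thus $\|V\|\|V^{-1}\|\le(2nR/\varepsilon)^{1/2}$ with probability at least $1-\varepsilon/2$.

*Gaps.* Let $M_i$ be $M$ with $g_i$ independently resampled, and put $\mathcal T_i=\{z:\sigma_{\min}(zI-M_i)\le s\}$. By the spectral expansion of the resolvent, $\mathcal T_i$ lies in the discs of radii $nc(\mu)s$ about the eigenvalues of $M_i$. Its expected area is therefore at most $\pi n^2s^2R$.

Call an eigenvalue $\mu$ of $M$ *crowded* if $\mu I-M$ has two singular values at most $s$. Since $M-M_i$ has rank at most one, a crowded eigenvalue belongs to every $\mathcal T_i$. By (5) and (6), the expected number of crowded eigenvalues is at most

$$mn^2s^2R/(\beta\nu)^2=n^2s^2R^2/4.$$

For $s=\sqrt\varepsilon/(nR)$, there are none with probability at least $1-\varepsilon/4$. In that case all gaps exceed $s/(\|V\|\|V^{-1}\|)$. ∎

## 4 A hybrid algorithm for the Newton equation

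Let $A$ be real, with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Let $b_0$ be a real unit vector and $\delta,\varepsilon\in(0,1/2]$. If $n\le k^2$, then $n$ products recover $A$ as a short array and the system is solved directly. We therefore assume $n>k^2$.

Put $H=n\kappa/(\delta\varepsilon)$. We write $X\lesssim Y$ when $X\le H^CY$ for an absolute constant $C$. In particular, $C$ does not depend on $u$, on the parameter $\tau$ below, or on the index of any step.

**Perturbation.** Set $\beta=\delta/(20\kappa)$ and $M=A+\beta W$. Let $b$ be the normalization of $b_0+\beta g$, where $g$ has independent entries uniform in the disc of radius $n^{-1/2}$. Let $\Delta$ be a sufficiently small fixed power of $1/H$. Let $\mathcal G$ consist of the points in $|z|\le2$ of a uniformly translated square lattice of mesh $\Delta/(4k)$.

With probability at least $1-\varepsilon/2$, the eigendecomposition of $M$ satisfies, for all $i\ne j$,

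$$\|V^{-1}\|\lesssim1,\quad|\mu_i-\mu_j|\ge3k\Delta,\quad|(V^{-1}b)_i|\gtrsim1,\quad\operatorname{dist}(\mu_i,\mathcal G)\gtrsim1. \tag{7}$$

The first two bounds are Theorem 1. For the third, each row of $V^{-1}$ has an entry of modulus at least $n^{-1/2}$, so its product with $b_0+\beta g$ has modulus below $s$ with probability at most $(ns/\beta)^2$. For the fourth, a given point lies within $s$ of the lattice with probability at most $\pi(4ks/\Delta)^2$.

**Recurrence.** Let $\mathcal P$ be the polynomials of degree less than $k$. For $\Omega\subseteq\mathcal G$, put $\|q\|_\Omega=\max_\Omega|q|$. Given $|\Omega|\ge k$, we choose distinct $\theta_1,\dots,\theta_{k-1}\in\Omega$ such that

$$\text{for each }j,\text{ the Lagrange polynomials of }\theta_1,\dots,\theta_j\text{ are bounded by }k|\Omega|^{1/2}\text{ on }\Omega. \tag{8}$$

For $1\le t\le k$, let $\varphi_t$ be the positive multiple of $\prod_{i\le k-t}(z-\theta_i)$ with $\|\varphi_t\|_\Omega=1$. Put $B_1=0$ and $B_t=(\varphi_{t-1}/\varphi_t)(M)$ for $t\ge2$. Each $B_t$ is a multiple of a shift of $M$, so applying it is a scaled residual step.

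Draw independent sketches $S,S'$ with $(k/\varepsilon)^{O(1)}$ rows, and a short standard complex Gaussian matrix $\Psi$ with $k^2$ columns. The columns of $S^\top\Psi$ are the poll directions, and are never stored. With $G=[\,b\ \ S^\top\Psi\,]$, consider

$$x_0=0,\qquad x_t=B_tx_{t-1}+Gv_t. \tag{9}$$

We call the $v_t$ *inputs*, the $x_t$ *states*, and the short vector $c=(v_s,Sx_s)_{s\le t}$ a *record*. The records of exact trajectories form a subspace $\mathcal C_t$ of dimension $t(k^2+1)$. For $q=\sum_ta_t\varphi_t\in\mathcal P$, the inputs $v(q)=(a_te_1)_{t\le k}$ give $x_k=q(M)b$.

Recurrence (9) may amplify errors exponentially. Algorithm 4.1 prevents this by steering it towards a prescribed record, using a measured basis $Z$ of $\mathcal C_t$. Describing a system by measured trajectories is an idea from behavioral control [21].

**Algorithm 4.1** *Tracking*

Input parameters: $t$, a matrix $Z$, and a reference record $c^0$ with inputs $v_s^0$.

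1. Compute the orthogonal projector $\hat\Pi$ onto the range of $Z$. Let $\hat\Pi_s$ be its principal submatrix for the times before $s$. Let $\hat\Pi_s'$ be the submatrix with the same columns and the rows of $v_s$. Set $K_s=\hat\Pi'_s(\hat\Pi_s+\vartheta I)^{-1}$.
2. For $s=1,\dots,t$, perform (9) with $v_s=v_s^0+K_s(\hat c-c^0)_{<s}$, where $\hat c$ is the record computed so far.

**Algorithm 4.2** *Polling*

1. Start with an empty $Z_0$. For $t=1,\dots,k$, form $Z_t$ from the computed records of the following runs:
   - (a) for each vector of an orthonormal basis of the range of $Z_{t-1}$, track it using $Z_{t-1}$ and then take one step with $v_t=0$;
   - (b) for each coordinate vector $e_i\in\mathbb C^{k^2+1}$, use zero inputs before time $t$ and $v_t=e_i$.
2. For each run with $t=k$, store the computed $S'x_k$ and $S'Mx_k$ as columns of $T$ and $T_1$. Return $Z=Z_k$, $T$ and $T_1$.

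Let $Z^{\rm in}$ consist of the input rows of $Z$. These data define a norm on $\mathcal P$ and a new set:

$$N(q)^2=\min_y\big\{\|Ty\|^2+\|Z^{\rm in}y-v(q)\|^2+\tau^2\|y\|^2\big\}, \tag{10}$$

$$\Omega^+=\{z\in\mathcal G:\ |q(z)|\le6k^2\Gamma N(q)\text{ for all }q\in\mathcal P\}.$$

The set $\Omega^+$ is stored implicitly, through the $k\times k$ Hermitian form $N^2$.

**Algorithm 4.3** *Inner solver*

Input parameters: $b_0$, $k$, $\kappa$, $\delta$, $\varepsilon$. The numbers $\vartheta,\tau,\Gamma,\Gamma'$ are fixed in the analysis.

1. Draw $W$, $b$ and $\mathcal G$. Set $\Omega=\mathcal G$ and $i=0$.
2. Find points satisfying (8) by exhaustive search. Draw new $S,S',\Psi$ and run Algorithm 4.2.
3. If $i<k$, set $\Omega=\Omega^+$ and $i=i+1$, and go to Step 2.
4. Minimize $\|T_1y-S'b\|$ over $\|y\|\le\Gamma'$. Track $Zy$ and return the real part of the final state.

If a step cannot be carried out, the algorithm returns zero.

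### 4.1 Error Analysis

We assume (7) throughout. The first lemma is a direct consequence of Lyons's theorem, and we claim no novelty for it.

**Lemma 4.1** *If $|\Omega|\ge k$, points satisfying (8) exist.*

**Proof** Apply Proposition 2.3 to the polynomials of degree less than $j$, restricted to $\Omega$, for $j=1,\dots,k-1$. This gives nested random sets $I_j$. For a $j$-set $I$, the Lagrange polynomial $l_\theta$ of $\theta\in I$ satisfies

$$|l_\theta(z)|=|\det Q_{I-\theta+z}|/|\det Q_I|\qquad(z\notin I).$$

Consequently $\mathbb E\sum_{\theta\in I_j}\sum_{z\notin I_j}|l_\theta(z)|^2=j(|\Omega|-j)$. Summing over $j$, some chain has total at most $k^2|\Omega|$. ∎

We say that $\Omega$ *covers* an eigenvalue $\mu$ if $|q(\mu)|\le2\|q\|_\Omega$ for all $q\in\mathcal P$.

This holds whenever $\Omega$ contains all lattice points in the disc of radius $\Delta$ about $\mu$. Indeed, every point of the disc is within $\Delta/(2k)$ of such a lattice point, and Bernstein's inequality bounds $|q'|$ on the disc by $k/\Delta$ times the maximum of $|q|$ there. In particular, $\mathcal G$ covers all eigenvalues.

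Consider an execution of Step 2 in which at most $k^2$ eigenvalues are uncovered. Some eigenvalue is covered and it does not lie in $\mathcal G$, so $|\Omega|\ge k$. Let $P$ be the spectral projector of $M$ for the uncovered eigenvalues, and let $Y$ be an orthonormal basis of the range of $P^*$. We call the execution *good* if:

- $S$ embeds the ranges of $P$ and $P^*$;
- $\|G\|\lesssim1$, and $Y^*G$ has full row rank with least singular value $\gtrsim1$;
- $S'$ embeds the span of $b$ and of all $x_k$ and $Mx_k$ reachable in (9).

Conditionally on the past, these events can be given probability at least $1-\varepsilon/(2k+2)$. The first and third follow from Proposition 2.2, since the subspaces have dimension $O(k^3)$ and do not depend on the respective sketch. For the second, $Y^*G$ contains the block $(SY)^*\Psi$, and an $r\times r$ standard complex Gaussian matrix has least singular value below $s$ with probability at most $rs^2$ [10].

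Up to Theorem 2, we consider one good execution.

**Lemma 4.2** *Recurrence (9) has the following properties.*

1. *$\|B_t\|\lesssim1$ and $\|B_t\cdots B_{s+1}(I-P)\|\lesssim1$ for $1\le s\le t$.*
2. *The record $c$ of the inputs $v(q)$ satisfies $\|c\|\lesssim\|q(M)b\|+\|q\|_\Omega$.*
3. *An exact trajectory with record $c\in\mathcal C_t$ has $\|x_t\|\lesssim\|c\|$. It can be continued to any later time with a record of norm $\lesssim\|c\|$.*
4. *If errors $w_t$ are added in (9), the inputs and states are within $\lesssim\max_t\|w_t\|$ of those of an exact trajectory.*

**Proof** For $t<k$, the Lagrange polynomials of the zeros of $\varphi_t$ are $\varphi_t(z)/((z-\theta_i)\varphi_t'(\theta_i))$. Evaluating at a point of $\Omega$ where $|\varphi_t|=1$ and using (8) gives $1/|\varphi_t'(\theta_i)|\lesssim1$. Hence

$$\frac1{|\varphi_t(z)|}=\Big|\sum_{i\le k-t}\frac1{(z-\theta_i)\varphi_t'(\theta_i)}\Big|\lesssim1 \tag{11}$$

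at every eigenvalue, and at every lattice point that is not a zero of $\varphi_t$. The same bound is trivial for $\varphi_k=1$.

Evaluate the linear polynomial $\varphi_{t-1}/\varphi_t$ at a point of $\Omega$ where $|\varphi_{t-1}|=1$. By (11) its leading coefficient is $\lesssim1$, so $\|B_t\|\lesssim1$. Also $B_t\cdots B_{s+1}=(\varphi_s/\varphi_t)(M)$, and $|\varphi_s|\le2$ at covered eigenvalues. Part 1 follows from (7) and (11).

The inputs $v(q)$ give $x_t=r_t(M)b$, where $r_t$ is the quotient of $q$ by $\varphi_t$:

$$r_t(z)=\frac{q(z)}{\varphi_t(z)}-\sum_{i\le k-t}\frac{q(\theta_i)}{(z-\theta_i)\varphi_t'(\theta_i)}.$$

By (7), $|q(\mu)|\lesssim\|q(M)b\|$ at every eigenvalue, covered or not. Thus $\|x_t\|\lesssim\|q(M)b\|+\|q\|_\Omega$. Since $a_tb=x_t-B_tx_{t-1}$, the inputs obey the same bound. This proves part 2.

For part 3, part 1 gives $\|(I-P)x_t\|\lesssim\|c\|$, and then

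$$\|Px_t\|\le2\|SPx_t\|\le2\|Sx_t\|+2\|S(I-P)x_t\|\lesssim\|c\|.$$

Put $D=-(Y^*G)^+Y^*$. Then $\|D\|\lesssim1$, and $I+GD$ maps into $\ker Y^*=\ker P$. The input $v_{t+1}=DB_{t+1}x_t$, followed by zero inputs, keeps all later states in $\ker P$, where part 1 applies.

For part 4, let $e_0=0$ and $e_t=B_te_{t-1}+(I+GD)w_t$. These vectors lie in $\ker P$, so they are $\lesssim\max_t\|w_t\|$. Subtracting them from the perturbed states gives an exact trajectory with inputs $v_t-Dw_t$. ∎

**Proposition 4.1** *Let $\Pi$ be the orthogonal projector onto $\mathcal C_t$. There is a choice $\vartheta=H^{-O(1)}$ such that, if $u$ and $\|\hat\Pi-\Pi\|$ are below a sufficiently small fixed power of $1/H$, Algorithm 4.1 satisfies:*

1. *the computed record and states are within $\lesssim u\|c^0\|$ of those of an exact trajectory;*
2. *$\|\hat c-c^0\|\lesssim u\|c^0\|+\operatorname{dist}(c^0,\mathcal C_t)$.*

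**Proof** Define $\Pi_s,\Pi_s'$ from $\Pi$ as in the algorithm. The range of $\Pi_s$ is $\mathcal C_{s-1}$. By the continuation bound in Lemma 4.2, its nonzero eigenvalues are $\gtrsim1$.

For $c\in\mathcal C_t$, let $c^{(s)}$ be the element of $\mathcal C_t$ of least norm that agrees with $c$ up to time $s$. Thus $c^{(0)}=0$ and $c^{(t)}=c$. The difference $c^{(s)}-c^{(s-1)}$ vanishes before time $s$, and its input at time $s$ is

$$h_s=v_s-\Pi'_s\Pi_s^+c_{<s}.$$

It is orthogonal to all records in $\mathcal C_t$ that vanish up to time $s$, so it is the least-norm continuation of its own first $s$ steps. By Lemma 4.2 its norm is $\lesssim\|h_s\|$. Summing over $s$ gives $\|c\|\lesssim\max_s\|h_s\|$.

Replacing $\Pi_s^+$ by $(\Pi_s+\vartheta I)^{-1}$ changes $h_s$ by $\lesssim\vartheta\|c\|$. Fix $\vartheta$ so that this change can be absorbed in the left side. Replacing $\Pi$ by $\hat\Pi$ then changes $h_s$ by $\lesssim\|\hat\Pi-\Pi\|\|c\|$, which is also absorbed. The map $Lc=(v_s-K_sc_{<s})_{s\le t}$ has norm $\lesssim1$, so for an arbitrary vector $c$,

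$$\|c\|\lesssim\|Lc\|+\operatorname{dist}(c,\mathcal C_t). \tag{12}$$

Let $\Xi$ be the sum of $\|c^0\|$, $\|\hat c\|$ and the largest norm of a computed state. Every product error and rounding error of the run is $\lesssim u\Xi$. This includes the effect of rounding the stored random numbers and coefficients. By part 4 of Lemma 4.2, the run is within $\lesssim u\Xi$ of an exact trajectory. The choice of inputs gives $\|L(\hat c-c^0)\|\lesssim u\Xi$. Hence, by (12),

$$\|\hat c-c^0\|\lesssim u\Xi+\operatorname{dist}(c^0,\mathcal C_t).$$

Part 3 of Lemma 4.2 now gives $\Xi\lesssim\|c^0\|+u\Xi$. So $\Xi\lesssim\|c^0\|$, and both assertions follow. ∎

The first bound in Proposition 4.1 does not involve the error in $Z$. This is why errors do not accumulate in Algorithm 4.2.

**Proposition 4.2** *There is $\xi=H^{O(1)}u$ such that, for $u$ below a sufficiently small fixed power of $1/H$ and every $t$,*

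$$\sigma_{\min}(Z_t)\ge\tfrac12,\qquad\|Z_t\|\lesssim1,\qquad\|Z_t-Z_t'\|\le\xi,$$

*where the columns of $Z_t'$ form a basis of $\mathcal C_t$. If $X$ contains the final states of the exact trajectories in $Z'=Z_k'$, then $\|T-S'X\|\le\xi$ and $\|T_1-S'MX\|\le\xi$.*

**Proof** Assume the first assertion for $t-1$; there is nothing to assume when $t=1$. Every unit vector in the range of $Z_{t-1}$ is within $2\xi$ of $\mathcal C_{t-1}$. The two spaces have equal dimension, so their projectors differ by at most $2\xi$, and Proposition 4.1 applies.

Every run at stage $t$ therefore has size $\lesssim1$ and is within $\lesssim u$ of an exact trajectory, with constants independent of $\xi$ and $t$. Choose $\xi$ to dominate the resulting matrix errors, including those in $T$ and $T_1$.

After deleting the rows of $Sx_t$, the matrix $Z_t$ has the form $\operatorname{diag}(Q+E,I)$, where $Q$ has orthonormal columns and $\|E\|\lesssim\xi$. For small $u$ we have $\|E\|\le1/2$ and $\xi\le1/4$. Thus $\sigma_{\min}(Z_t)\ge1/2$ and $\sigma_{\min}(Z_t')\ge1/4$. Since $Z_t'$ has $\dim\mathcal C_t$ columns, they form a basis. ∎

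**Proposition 4.3** *There is a choice $\Gamma=H^{O(1)}$, independent of $\tau$, such that, if $\xi\le\tau\le1$:*

1. *$\|q\|_{\Omega^+}\le6k^2\Gamma^2\big(\|q(M)b\|+\tau\|q\|_\Omega\big)$ for all $q\in\mathcal P$;*
2. *at most $k-1$ eigenvalues covered by $\Omega$ are not covered by $\Omega^+$.*

**Proof** By Lemma 4.2 and Proposition 4.2, the record of $v(q)$ equals $Z'y$ for a vector $y$ with

$$Xy=q(M)b,\qquad\|y\|\lesssim\|q(M)b\|+\|q\|_\Omega. \tag{13}$$

Using this $y$ in (10) gives $N(q)\le2\|q(M)b\|+3\tau\|y\|$.

Conversely, let $y$ attain the minimum in (10). Then $\xi\|y\|\le N(q)$. The exact trajectory with record $Z'y$ has inputs within $2N(q)$ of $v(q)$, and its final state has norm at most $4N(q)$. Part 1 of Lemma 4.2 gives $\|(I-P)q(M)b\|\lesssim N(q)$. By (7), we may therefore choose $\Gamma$ so that, for every $\mu$ covered by $\Omega$,

$$|q(\mu)|\le\Gamma N(q),\qquad N(q)\le\Gamma\big(\|q(M)b\|+\tau\|q\|_\Omega\big). \tag{14}$$

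Part 1 follows from the definition of $\Omega^+$.

Suppose that $k$ eigenvalues $\mu_1,\dots,\mu_k$ are covered by $\Omega$ but not by $\Omega^+$. Each has a lattice point $z_i\notin\Omega^+$ within distance $\Delta$. Choose $q_i\in\mathcal P$ with $\Gamma N(q_i)=1$ and $|q_i(z_i)|>6k^2$.

Let $q=k^{-1}\sum_i\omega_iq_i$, with $\omega_i$ independent and uniform in the unit disc. Each event $|q(z_i)|\le3$ has probability at most $1/(4k^2)$. So some choice has $|q(z_i)|>3$ for all $i$, while $|q(\mu_i)|\le1$ by (14).

If $q$ had no zero within $k\Delta$ of $\mu_i$, its factorization would give $|q(z_i)|\le(1+1/k)^{k-1}|q(\mu_i)|<3$. These $k$ discs are disjoint by (7). Hence the nonzero polynomial $q$ has $k$ zeros, contradicting $\deg q<k$. ∎

We can now prove the main result.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{n\times n}$ satisfy $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Let $b_0\in\mathbb R^n$ be a unit vector, $k\ge1$ and $\delta,\varepsilon\in(0,1/2]$. Put $H=n\kappa/(\delta\varepsilon)$ and $u=H^{-C}$.*

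*Then Algorithm 4.3, replaced by direct solution when $n\le k^2$, uses $O(k^6)$ products of accuracy $u$ and $O(n)+(k/\varepsilon)^{O(1)}$ words of $O(\log H)$ bits. With probability at least $1-\varepsilon$, its output satisfies*

$$\|Ax-b_0\|\le(1+\varepsilon)\rho_k^\delta(A,b_0)+\delta.$$

**Proof** Set $\tau=\Delta/(24k^2\Gamma^2)$, and take $C$ large enough for the preceding propositions. Initially all eigenvalues are covered, and each good execution uncovers fewer than $k$. By induction and a union bound, with probability at least $1-\varepsilon$, property (7) holds and all $k+1$ executions of Step 2 are good.

Interpolation at $k$ eigenvalues and (7) give

$$\|q\|_{\mathcal G}\lesssim(4/\Delta)^k\|q(M)b\|.$$

In part 1 of Proposition 4.3, the coefficient of $\|q\|_\Omega$ is $\Delta/4$. After $k$ updates we therefore have

$$\|q\|_\Omega\lesssim\|q(M)b\|\qquad(q\in\mathcal P). \tag{15}$$

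Since $\|M^{-1}\|\le2\kappa$, the $k$th GMRES iterate for $(M,b)$ has norm at most $4\kappa$. By (13) and (15), it equals $Xy_*$ with $\|y_*\|\le\Gamma'$, for a fixed $\Gamma'=H^{O(1)}$. Compare the minimizer $y$ in Step 4 with $y_*$. The embedding property of $S'$ and Proposition 4.2 give

$$\|MXy-b\|\le(1+\varepsilon)\rho_k(M,b)+H^{O(1)}u.$$

By Proposition 4.1 and part 3 of Lemma 4.2, tracking $Zy$ produces a state $\hat x$ within $\lesssim u$ of $Xy$. For large $C$,

$$\|M\hat x-b\|\le(1+\varepsilon)\rho_k(M,b)+\delta/2\le2.$$

Hence $\|\hat x\|\le6\kappa$. As $\|b-b_0\|\le2\beta$, replacing $(M,b)$ by $(A,b_0)$ increases the residual by at most $6\kappa\beta+2\beta\le\delta/2$. Taking the real part does not increase it.

A special unitary transformation of a complex plane containing $b$ and $b_0$, extended by the identity, gives a unitary $U$ with $Ub=b_0$ and $\|U-I\|=\|b-b_0\|$. Then $\|UMU^*-A\|\le5\beta\le\delta$, so

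$$\rho_k(M,b)=\rho_k(UMU^*,b_0)\le\rho_k^\delta(A,b_0).$$

Stage $t$ of Algorithm 4.2 has $t(k^2+1)$ runs of $O(t)$ products. One execution costs $O(k^5)$ products, and all of them cost $O(k^6)$.

The only objects that are not short are $W$, $S$, $S'$, $b$, the current state and the workspace for one step. Each occupies $O(n)$ words. The search in Step 2 keeps $k$ lattice indices and tests membership in $\Omega$ through the stored form, so it needs only short storage. ∎

## 5 A two-phase algorithm with few vectors for nonlinear equations

We now use Algorithm 4.3 as the second phase of the hybrid in [3]. Put $f=\|F\|^2$ and $f_j=f(x_j)$. Let $\bar f_j$ be the largest of the last $M_0$ values, and let $\zeta_j=\min\{f_0,f_j\}/(j+1)^{1.1}$. As in [3, 13], a step is accepted if

$$f(x_j+\lambda d)\le\bar f_j+\zeta_j-\gamma\lambda^2f_j. \tag{16}$$

The outer iteration is analyzed in exact arithmetic. Define $\mathcal L=\{x:f(x)\le f_0+f_0\sum_{j\ge1}j^{-1.1}\}$.

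**Hypothesis 1** *For some $r>0$, an open convex set contains the closed balls of radius $r$ about all points of $\mathcal L$. On this set $J$ is $L_J$-Lipschitz, $\|J\|\le c_J$ and $\|J^{-1}\|\le m_J$.*

**Hypothesis 2** *There are $k\ge1$, $\delta,\varepsilon\in(0,1/2]$ and $\eta<1$ such that*

$$(1+\varepsilon)\rho_k^\delta(J(x)/c_J,F(x))+\delta\le\eta$$

*whenever $x\in\mathcal L$ and $F(x)\ne0$.*

Hypothesis 2 holds, after decreasing $\delta$ and $\varepsilon$, as soon as $\rho_k^\delta$ is bounded away from one on $\mathcal L$.

**Algorithm 5.1** *Two-phase method*

Input parameters: $x_0$, $M_0\in\mathbb N$, $\gamma,\lambda_{\min}\in(0,1)$, $\alpha_{\min},\sigma>0$, and the constants of the hypotheses.

1. Set $j=0$.
2. Stop if $F(x_j)=0$. Try the directions $d=\pm F(x_j)/\alpha_j$, for a spectral parameter $\alpha_j\ge\alpha_{\min}$, with a fixed number of steplengths in $[\lambda_{\min},1]$. If one satisfies (16), go to Step 5.
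3. Apply the solver of Theorem 2 to $A=J(x_j)/c_J$ and $b_0=-F(x_j)/\|F(x_j)\|$, with $\kappa=c_Jm_J$, the products (3) and new random numbers. Multiply its output by $\|F(x_j)\|/c_J$ to obtain $d$.
4. If $\|d\|\le2m_J\|F(x_j)\|$, try $\lambda=1,\frac12,\frac14,\dots$ while $\lambda\ge\lambda_{\min}$. If no step is accepted, return to Step 3.
5. Set $x_{j+1}=x_j+\lambda d$ and $j=j+1$, and go to Step 2.

### 5.1 Convergence Analysis

**Theorem 3** *Assume Hypotheses 1 and 2. Let $u$ be as in Theorem 2, let $\sigma\le\min\{r,c_Ju/L_J\}$, and let $\lambda_{\min}$ be small enough in terms of $f_0$ and the constants of the hypotheses.*

*Then each iteration of Algorithm 5.1 ends almost surely, after $O(k^6)$ evaluations of $F$ in expectation, and $O(n)+(k/\varepsilon)^{O(1)}$ numbers are stored. Almost surely, the algorithm stops at a solution of (1) or its iterates converge R-linearly to one.*

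**Proof** Condition (16) gives $\bar f_{j+1}\le\bar f_j+\zeta_j$, so all iterates lie in $\mathcal L$. The error in (3) is at most $L_J\sigma/2$, so the scaled products have accuracy $u$. By Theorem 2, each execution of Step 3 yields (2) with conditional probability at least $1/2$.

In that event $\|d\|\le2m_J\|F(x_j)\|$. For $\lambda\le1$ with $\lambda\|d\|\le r$,

$$\|F(x_j+\lambda d)\|\le\big(1-\lambda(1-\eta)+2L_Jm_J^2\lambda^2\|F(x_j)\|\big)\|F(x_j)\|.$$

Since $\|F\|$ is bounded on $\mathcal L$, there is $\lambda_0\in(0,(1-\eta)/2]$, independent of $j$, such that for $\lambda\le\lambda_0$ this estimate applies and its factor is at most $1-\lambda(1-\eta)/2$. Then (16) holds. If $\lambda_{\min}\le\lambda_0/2$, Step 4 succeeds. Hence Step 3 is executed at most twice per iteration in expectation.

Every accepted step has length at most a constant times $\|F(x_j)\|$. Since $\|J\|\le c_J$, we have $f_{j+1}\le C_0f_j$ for a constant $C_0$. For large $j$, also $\zeta_j\le\gamma\lambda_{\min}^2f_j/2$, and (16) gives

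$$\Big(1+\frac{\gamma\lambda_{\min}^2}{2C_0}\Big)f_{j+1}\le\bar f_j.$$

Thus $\bar f_j$ decreases by a fixed factor every $M_0$ iterations. The steps then decay geometrically, and the iterates converge R-linearly to a zero of $F$. ∎

## 6 Final remarks

Theorem 2 shows that storing the Krylov basis is not necessary for the residual guarantee of perturbed GMRES. A constant number of vectors with logarithmic word length, together with short arrays, suffices for every nonsingular matrix, and the number of evaluations does not depend on $n$. For fixed $\varepsilon$, the total storage is $O(n)$ words as long as $k$ is at most a small power of $n$. Theorem 1 does not involve GMRES and can be used independently.

These are complexity results, and we report no numerical experiments. The constants are large, the benchmark allows complex perturbations, and the exhaustive search for (8) is not polynomial in time. Two questions remain open here: whether (8) can be achieved efficiently, and how far the count $O(k^6)$ can be reduced towards the $k$ evaluations of full GMRES at the same storage and precision.
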